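# Variational Bayes with a Fixed Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes with intractable likelihood (VBIL) is justified by tuning the number of particles $N$ to each parameter value, but it is often run with $N$ fixed. It then approximates a distorted posterior, whose shape and spread are the subject of this paper. Suppose that $d$ latent variables are integrated out using an importance density $h$. We show that a log-concave model gives a log-concave target for every $N$ when $h^{-1/d}$ is convex, and that this condition is also necessary. For a normal posterior, the VBIL covariance then lies between the mean-field covariance and the true one. With a centred normal importance density, every additional particle strictly increases the variance of a scalar parameter. We find the sharp rate of this increase: sampling from the mean-field factor multiplies the mean-field variance by at most $(1+o(1))\log N/\log\log N$. We also show that randomised quasi-Monte Carlo and particle filters can create several optima in linear Gaussian models.

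**Keywords.** Approximate Bayesian computation, importance sampling, log-concavity, mean-field approximation, Prékopa's theorem.

## 1 Introduction

Consider a posterior $\pi(\theta)\propto p(\theta)p(y|\theta)$ whose likelihood is available only through an unbiased estimator $\widehat p_N(y|\theta)$ based on $N$ particles. The VBIL method of Tran, Nott and Kohn (2017) substitutes this estimator into variational Bayes (VB). Its solution is that of exact-likelihood VB provided the mean of $z=\log\widehat p_N(y|\theta)-\log p(y|\theta)$ is free of $\theta$. Their theory arranges this by letting $N$ depend on $\theta$.

In practice $N$ is often fixed. Tran et al. (2017) take $N=100$ for a state space model and $N=5$ for approximate Bayesian computation (ABC). They also propose to repair a marginal from factorized, or mean-field, VB by using the other factors as an importance density. Their proof that the repair does no harm requires $N$ to be tuned or large, and assumes a convex objective. This paper asks what remains true for an arbitrary fixed $N$. Is the optimum still unique? Does the repair always help, and can it overshoot? How much does each particle contribute?

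Several strands of earlier work bear on these questions. Ong et al. (2018) and He, Xu and Wang (2022) point out that VBIL is biased without tuning, and construct other objectives. The function $E\log\widehat p_N(y|\theta)$ is the importance weighted bound of Burda, Grosse and Salakhutdinov (2016), who show that it increases with $N$; see also Mattei and Frellsen (2022). Domke and Sheldon (2018) and Chérief-Abdellatif et al. (2025) study it as $N\to\infty$, and Daudel et al. (2023) describe its degeneration in high dimensions. Our questions concern instead its slope and curvature in $\theta$ at finite $N$. For log-concave models, concavity is immediate when $N=1$ and the importance density is fixed, and it is the theorem of Prékopa (1973) when $N=\infty$. We are not aware of a result for the values in between. The stochastic Prékopa–Leindler inequality of Pivovarov and Rebollo Bueno (2019) concerns a different random approximation, built from convex hulls.

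Section 2 expresses the VBIL target through order statistics. Section 3 identifies the importance densities that preserve log-concavity. Section 4 shows that, for normal posteriors, VBIL moves monotonically from the mean-field answer to the correct one, and finds how slowly it does so. Section 5 gives applications and counterexamples. All proofs are in the Appendix.

## 2 The target of VBIL when $N$ is fixed

Let $\theta\in\mathbb R^k$, let $\alpha\in\mathbb R^d$ be a latent variable, and write $f(\theta,\alpha)=p(y,\alpha|\theta)$. We assume that $f$ and the importance density $h(\alpha|\theta)$ are positive, and that $p(y|\theta)<\infty$. The likelihood estimator is
$$
\widehat p_N(y|\theta)=\frac1N\sum_{j=1}^Nw_j,\qquad w_j=\frac{f(\theta,\alpha_j)}{h(\alpha_j|\theta)},\qquad \alpha_j\overset{iid}{\sim}h(\cdot|\theta).
$$
Put $\bar w_j=w_j/\sum_lw_l$, and define
$$
\ell_N(\theta)=E\log\widehat p_N(y|\theta),\qquad b_N(\theta)=E(z|\theta)=\ell_N(\theta)-\log p(y|\theta)\le0.
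$$
VBIL minimizes
$$
\mathrm{KL}(\lambda)=\mathrm{KL}(q_\lambda\|\pi)-\int q_\lambda(\theta)b_N(\theta)\,d\theta. \tag{1}
$$
It is therefore ordinary VB for the target $\pi^{(N)}\propto\pi e^{b_N}$. Throughout, $q_\lambda$ ranges over the nondegenerate normal distributions. Our results describe the minimizers of (1), whichever algorithm is used to find them.

We use the classical representation of a log-sum as an expected extreme value (see, e.g., Hazan and Jaakkola, 2012). Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, independent of the particles. The variables $Y_j=\log\xi_j-\log w_j$ have distribution function
$$
F_\theta(t)=\int G(\theta,t,\alpha)\,d\alpha,\qquad G=h\,\{1-\exp(-e^tf/h)\}. \tag{2}
$$
This function is smooth and strictly increasing in $t$. Denote its inverse by $Q(\theta,u)$.

Given the particles, $\min_j\xi_j/w_j$ is exponential with rate $\sum_jw_j$, and the minimum is attained at $j$ with probability $\bar w_j$. Taking the expected logarithm gives
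$$
\ell_N(\theta)=E\log\xi_1-\log N-\int_0^1Q(\theta,u)\,N(1-u)^{N-1}du. \tag{3}
$$
The integral lies in $(-\infty,\infty]$, because $F_\theta(t)\le e^tp(y|\theta)$. Formula (3) separates the model, which determines $Q$, from the number of particles.

## 3 Log-concavity and uniqueness of the solution

We call the model *log-concave* if $\log f$ is concave in $(\theta,\alpha)$. Following Borell (1975), we call $h$ a *convex density* if $h(\alpha|\theta)^{-1/d}$ is convex in $(\theta,\alpha)$. This class contains every jointly log-concave density. It also contains the multivariate $t$ densities with any degrees of freedom, a fixed scale matrix and a centre that is affine in $\theta$.

**Theorem 1.** *(i) If the model is log-concave and $h$ is a convex density, then $\ell_N$ is concave for every $N$. Suppose also that the prior is normal and that $\ell_1(\theta)\ge-Ke^{K|\theta|}$ for some $K$. Then $\mathrm{KL}(\lambda)$ has exactly one stationary point, which is its global minimizer.*

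*(ii) Let $h(\alpha)$ be a positive continuous density, free of $\theta$, with $\int(|\alpha|+|\log h|)h<\infty$. Suppose that $h^{-1/d}$ is not convex. Then, for every sufficiently large $N$, there are a log-concave model and a normal prior for which $\mathrm{KL}(\lambda)$ has two distinct global minimizers. In particular, $\ell_N$ is not concave. Exact-likelihood VB has a unique solution in the same model.*

Part (i) is a version of Prékopa's theorem for finitely many particles. The weight $f/h$ need not be log-concave or have a finite variance.

The theorem distinguishes two common ways of flattening the tails of an importance density. Replacing a normal density by a $t$ density preserves concavity. A defensive mixture (Hesterberg, 1995) need not. For $h=0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,100)$, the values of $1/h$ at $0$, $5$ and $10$ are about $3$, $284$ and $413$, so part (ii) applies.

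## 4 The effect of $N$ on the posterior variance

This section makes the following assumption.

**Assumption 1.** *The joint posterior of $(\theta,\alpha)$ is nondegenerate normal, and $h$ does not depend on $\theta$.*

After affine changes of variables,
$$
\theta|y\sim\mathcal N(0,I_k),\qquad\alpha|\theta,y\sim\mathcal N(A\theta,\Lambda^{-1}). \tag{4}
$$
We exclude the trivial case $A=0$. Factorized VB approximates $\pi$ by $\mathcal N(0,V_{\rm MF})$ with $V_{\rm MF}^{-1}=I+A'\Lambda A$. Denote the VBIL solution by $q_N=\mathcal N(m_N,V_N)$.

### 4.1 Comparison with factorized VB

**Theorem 2.** *Suppose that Assumption 1 holds and that $h$ is a convex density with $\int(|\alpha|^2+|\log h|)h<\infty$. Then $q_N$ is unique and, for every $N$,*
$$
V_{\rm MF}=V_1\preceq V_N\preceq I.
$$
*If $h$ is symmetric about zero, then $m_N=0$ and $\mathrm{KL}(q_N\|\pi)<\mathrm{KL}(q_1\|\pi)$ for every $N\ge2$.*

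With a symmetric $h$, two particles are thus enough to improve on factorized VB. No number of particles makes VBIL overstate the variance of any linear combination of the parameters.

### 4.2 The effect of one more particle

**Assumption 2.** *The density $h$ is normal, and its mean is the posterior mean of $\alpha$.*

This covers the mean-field factor for $\alpha$, whether or not it is factorized further, and any rescaled version of it. By a linear change of $\alpha$ we may take $h=\mathcal N(0,I_d)$ and $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_d)$.

When $k=1$, write $A=(a_1,\dots,a_d)'$, $V_N=v_N$ and $\kappa=\sum_i\Lambda_ia_i^2$. The true variance is then $1$ and the mean-field variance is $v_1=1/(1+\kappa)$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

*(i) For every $k$ and $N$, the ratio $\pi^{(N+1)}/\pi^{(N)}$ is nondecreasing along every ray from the posterior mean.*

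*(ii) If $k=1$, then $v_1<v_2<v_3<\cdots$ and $v_N\to1$. Hence $\mathrm{KL}(q_N\|\pi)$ is strictly decreasing in $N$.*

The known inequality $b_{N+1}\ge b_N$ does not imply this, since adding a constant to $b_N$ leaves the target unchanged. The proof uses an exact formula for the bias of self-normalized importance sampling, equation (9), in terms of the second smallest of the $Y_j$.

### 4.3 The number of particles required

There are two sources of difficulty. The conditional posterior of $\alpha$ moves with $\theta$, and its covariance may differ from that of $h$. The case $\Lambda=I$, where $h$ is the exact two-block mean-field factor, isolates the first.

To measure the second, let $B_i=\Lambda_i-1$ and $n=\sum_iB_i^2$, and define
$$
D(\beta)=\frac12\sum_{i=1}^d\Big\{\log(1+\beta B_i)-\frac{\beta B_i}{1+\beta B_i}\Big\},\qquad
\beta_N=\max\{\beta\in[0,1]:D(\beta)\le\log N\}.
$$
At $\theta=0$, the variance of a log weight is $n/2$, and $D(1)$ is the Kullback–Leibler divergence of the conditional posterior from $h$.

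**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $k=1$.*

*(i) Let $\Lambda=I$ and $L=\log N$. For all $N$ and $\kappa$,*
$$
\sqrt{v_N/v_1}\le\sqrt{L/\pi}+\sqrt{1+L/\pi}. \tag{5}
$$
*Moreover, as $N\to\infty$, uniformly in $\kappa>0$,*
$$
v_N=(1+o(1))\min\Big\{1,\ \frac{\log N}{\kappa\log\log N}\Big\}. \tag{6}
$$

*(ii) Consider a sequence of models in which $n\to\infty$, $\kappa$ is bounded, and all $\Lambda_i$ lie in a fixed compact subset of $(0,\infty)$. For any accompanying sequence of values of $N$,*
$$
\frac1{v_N}=1+\sum_{i=1}^d\Lambda_ia_i^2\,\frac{1-\beta_N}{1+\beta_NB_i}+o(1).
$$

For example, suppose that factorized VB reports one tenth of the true standard deviation. By (5), a million particles from its factor for $\alpha$ leave VBIL below $0.45$ of the true value. By (6), recovering a fraction $r\in(0,1)$ of the true variance requires $N=\kappa^{(r+o(1))\kappa}$ as $\kappa\to\infty$.

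In part (ii), VBIL makes no asymptotic improvement on factorized VB if $\log N=o(n)$. It recovers the true variance once $\log N\ge D(1)$. This threshold agrees with the importance sampling threshold of Chatterjee and Diaconis (2018). The temperature $\beta_N$ is the familiar one from the random energy model of Derrida (1981).

Tran et al. (2017) show that likelihood noise enters the asymptotic variance of VBIL only linearly when $N$ is tuned. With $N$ fixed, Theorem 4 shows that removing the bias needs exponentially many particles.

## 5 Applications

### 5.1 Generalized linear mixed models

For panel data the likelihood estimator is a product, so $\ell_N$ is a sum over panels. Take a logistic, probit or Poisson model with normal random effects, and fix the variance components. Each panel is then log-concave in the regression coefficients and its random effect jointly.

Suppose that the importance densities are normal, with fixed covariances and with means affine in the coefficients. Sampling the random effects from their prior is an example. Applying Theorem 1(i) to each panel shows that $\ell_N$ is concave, and that VBIL has a unique solution under a normal prior. This holds for any fixed numbers of particles, however noisy the resulting estimator is.

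### 5.2 ABC

Suppose that the summary statistic is $M\theta+\alpha$ with $\alpha$ normal, and that the kernel and prior are normal. The usual ABC likelihood estimator is an importance sampler whose $h$ is the law of $\alpha$. Theorem 2 shows that the VBIL covariance never exceeds that of the ABC posterior.

Table 1 of Tran et al. (2017) reports VBIL standard deviations of $(0.11,0.16,0.12,0.14)$ with $N=5$. The corresponding pseudo-marginal values are $(0.15,0.21,0.12,0.21)$. Their model is not linear Gaussian, so the theorem does not cover it, but the discrepancy has the predicted sign.

### 5.3 Randomised quasi-Monte Carlo and state space models

Formula (1) holds for any positive unbiased estimator. Theorem 1(i), however, can fail when the particles are stratified or resampled.

**Proposition 1.** *In each setting below, for all large $\omega$, there is a normal prior for which $\mathrm{KL}(\lambda)$ has two distinct global minimizers, although the posterior is normal.*

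*(i) Let $\alpha\sim\mathcal N(0,1)$ and $y|\alpha,\theta\sim\mathcal N(\theta-\alpha,1/(2\omega))$, with $y=0$ observed. Two particles are generated from the law of $\alpha$ by a scrambled net, so that one is drawn independently from each half-line.*

*(ii) Let $x_1\sim\mathcal N(0,1)$, $x_2|x_1\sim\mathcal N(x_1,1)$, $y_1|x_1\sim\mathcal N(x_1-\theta,1)$ and $y_2|x_2\sim\mathcal N(x_2,1/(2\omega))$. The likelihood is estimated by the bootstrap filter with multinomial resampling and any given $N\ge2$. The data are $y_1=0$ and a sufficiently large fixed $y_2$.*

## 6 Conclusion

With independent particles from a convex density, VBIL inherits the log-concavity of the model at every $N$. For normal posteriors its covariance lies between those of factorized VB and the posterior. Under Assumption 2 the variance of a scalar parameter improves with every particle, but at a logarithmic rate in difficult problems. The variance results are limited to normal posteriors. For a vector parameter we have proved monotonicity along rays, and we do not know whether $V_N\preceq V_{N+1}$ always holds.

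## Appendix

We use two standard results. By Prékopa (1973), integrating some variables out of a log-concave function leaves a log-concave function. By Borell (1975) and Brascamp and Lieb (1976), if $G>0$ and $G(x,\alpha)^{-1/d}$ is jointly convex, with $\alpha\in\mathbb R^d$, then $x\mapsto\int G(x,\alpha)d\alpha$ has convex upper level sets. Below, $Z$ is standard normal and $\|C\|$ is the Frobenius norm.

**Lemma 1.** *Let the model be log-concave, and let $G$ be as in (2).*

*(i) If $h$ is a convex density, then $G^{-1/d}$ is convex in $(\theta,t,\alpha)$.*

*(ii) If $h$ is log-concave in $\alpha$, then $\log F_\theta(t)$ is concave in $t$.*

*Proof.* Let $\psi(r)=-\log\{1-\exp(-e^{-r})\}$ and $x=e^{-r}$. Then
$$
\psi'=\frac{x}{e^x-1}\in(0,1),\qquad\psi''=\psi'(\psi'+x-1).
$$
Since $2\psi'+x=x\coth(x/2)\ge2$, we have $\psi''\ge\psi'(1-\psi')>0$.

(i) The functions $u=h^{-1/d}$ and $v=(e^tf)^{-1/d}$ are convex. We have $G^{-1/d}=u\Psi(v/u)$, where $\Psi(s)=\exp\{\psi(d\log s)/d\}$. Differentiation gives
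$$
s\Psi'=\Psi\psi',\qquad s^2\Psi''=\Psi\{d\psi''-\psi'(1-\psi')\}\ge0.
$$
So $u\Psi(v/u)$ is convex in $(u,v)$, being the perspective of a convex function. Its partial derivatives $\Psi(1-\psi')$ and $\Psi'$ are positive. Composing it with the convex functions $u$ and $v$ proves (i).

(ii) With $U=-\log h$ and $W=-\log f-t$, we have $-\log G=U+\psi(W-U)$. This is convex and increasing in $(U,W)$. Hence $G$ is log-concave in $(t,\alpha)$, and Prékopa's theorem applies. ∎

**Lemma 2.** *Let $r$ be continuous and not convex, with $0\le r(\theta)\le K(1+|\theta|^2)$. Suppose that a family of models and estimators has continuous expected log-likelihoods $\ell^\omega$ satisfying*
$$
|\ell^\omega(\theta)-c_\omega+\omega r(\theta)|\le K(1+|\theta|^2)
$$
*for constants $c_\omega$. Then, for all large $\omega$, some normal prior gives $\mathrm{KL}(\lambda)$ two distinct global minimizers.*

*Proof.* Choose $\delta>0$ such that $R=r+\delta|\theta|^2$ is not convex. Take a prior proportional to $\exp(-\omega\delta|\theta|^2+c'\theta)$. Write $q_\lambda=\mathcal N(m,CC')$, with $C$ lower triangular with positive diagonal. Up to a constant, $\mathrm{KL}(\lambda)=J_\omega(m,C)-c'm$, where $J_\omega$ is free of $c$ and
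$$
\big|J_\omega(m,C)-\omega ER(m+CZ)+\log\det C\big|\le K(1+|m|^2+\|C\|^2).
$$
We have $ER(m+CZ)\ge\delta(|m|^2+\|C\|^2)$ and $\log\det C\le\|C\|^2/2$. Hence $J_\omega\ge(\omega-K')ER(m+CZ)-K'$ for a constant $K'$.

For large $\omega$, the function $g_\omega(m)=\min_CJ_\omega(m,C)$ is therefore continuous and grows quadratically. The same bounds give
$$
g_\omega(m)/\omega\to\widetilde R(m)=\min_CER(m+CZ),
$$
where singular $C$ are now allowed.

Suppose that, along a sequence $\omega\to\infty$, the minimizer is unique for every $c$. The convex envelope of $g_\omega$ at $m$ is attained by a finite convex combination of points, because $g_\omega$ is continuous with superlinear growth. These points all minimize $g_\omega(\cdot)-c'(\cdot)$ when $c$ is a subgradient of the envelope at $m$. They must therefore all equal $m$. So $g_\omega$ is convex, and hence so is $\widetilde R$.

Let $a$ be an affine function supporting $\widetilde R$ at $m$, and let $C$ attain $\widetilde R(m)$. Then $R\ge\widetilde R\ge a$ and $E(R-a)(m+CZ)=0$. Thus $R=a$ on $m+\mathrm{range}(C)$. Quadratic growth of $R$ forces $C=0$. Hence $R=\widetilde R$ is convex, a contradiction. ∎

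**Proof of Theorem 1.** (i) By Lemma 1(i) and the Borell–Brascamp–Lieb theorem, the set $\{(\theta,t):F_\theta(t)\ge u\}$ is convex. This set is the epigraph of $Q(\cdot,u)$. So $Q(\cdot,u)$ is convex for every $u$, and (3) shows that $\ell_N$ is concave.

The uniqueness argument is that of Challis and Barber (2013). Jensen's inequality gives $\ell_N\ge\ell_1$, so $\ell_N$ is finite and grows at most exponentially in absolute value. Up to a constant,
$$
\mathrm{KL}(\lambda)=-E\{\log p(m+CZ)+\ell_N(m+CZ)\}-\log\det C.
$$
This is smooth and strongly convex in $(m,C)$, and it diverges as a diagonal entry of $C$ tends to zero. It therefore has exactly one stationary point.

(ii) Take $k=d$ and $f(\theta,\alpha)\propto\exp(-|\alpha|-\omega|\alpha-\theta|)$. This is the model $y=\theta-\alpha+e$, with $y=0$ observed, where $\alpha$ and $e$ have densities proportional to $e^{-|\alpha|}$ and $e^{-\omega|e|}$.

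Up to an additive constant, $\log\widehat p_N$ differs from $-\omega\min_j|\alpha_j-\theta|$ by at most $\log N+\sum_j(|\alpha_j|+|\log h(\alpha_j)|)$. So Lemma 2 applies provided that $r_N(\theta)=E\min_j|\alpha_j-\theta|$ is not convex.

Fix $\theta$, and let $P(s)$ be the mass that $h$ gives to the ball of radius $s$ about $\theta$. Then $r_N(\theta)=\int_0^\infty\{1-P(s)\}^Nds$. The part $s>1$ is at most $\{1-P(1)\}^{N-1}E|\alpha_1-\theta|$.

For $s\le1$ we have $P(s)\ge cs^d$ with $c>0$. Also $P(s)\sim\nu_dh(\theta)s^d$ as $s\to0$, where $\nu_d$ is the volume of the unit ball. Rescaling $s$ and using dominated convergence,
$$
N^{1/d}r_N(\theta)\to\Gamma(1+1/d)\{\nu_dh(\theta)\}^{-1/d}.
$$
The limit is not convex, so $r_N$ is not convex for large $N$. The exact likelihood is log-concave by Prékopa's theorem, and the argument in (i) gives uniqueness for it. ∎

**Proof of Theorem 2.** The function $b_N$ is the function $\ell_N$ formed from $p(\alpha|\theta,y)$ in place of $f$. By (4), this density is log-concave in $(\theta,\alpha)$. So $b_N$ is concave by Theorem 1(i).

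Each log weight is now $-\theta'A'\Lambda A\theta/2$ plus an affine function of $\theta$. The moment condition allows two differentiations under the expectation, giving
$$
\nabla^2b_N=-A'\Lambda A+E\,\mathrm{cov}_{\bar w}(A'\Lambda\alpha).
$$
Here the covariance is taken over the weighted particles. Hence $0\preceq-\nabla^2b_N\preceq A'\Lambda A$. The second inequality is an equality when $N=1$, and is not when $N\ge2$.

Uniqueness follows from (1) as in Theorem 1(i). Stationarity in the covariance reads $V_N^{-1}=I-E_{q_N}\nabla^2b_N$, which proves the ordering.

If $h$ is symmetric, then $b_N$ is even, and uniqueness gives $m_N=0$. Thus $\mathrm{KL}(q_N\|\pi)=\frac12\sum_l(e_l-1-\log e_l)$, where $e_l\le1$ are the eigenvalues of $V_N$. Each summand is strictly decreasing on $(0,1]$. For $N\ge2$ the ordered eigenvalues of $V_N$ are at least those of $V_1$, and are not all equal to them. ∎

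**Proof of Theorem 3.** Fix $\theta$, put $\mu=A\theta$, and scale the weights so that $w=p(\alpha|\theta,y)/h(\alpha)$. Write $F=F_\theta$. From (2) and $xe^{-x}\le1-e^{-x}$,
$$
0<F'\le F,\qquad\text{so}\qquad F'(t+x)/F(t)\le e^{\max(x,0)}. \tag{7}
$$
Also $e^{-t}F(t)\to1$ and $e^{-t}F'(t)\to1$ as $t\to-\infty$, while $F'(t)\to0$ as $t\to\infty$.

For $N\ge2$, let $T_N$ be the second smallest of $Y_1,\dots,Y_N$. Let $\xi$ be an independent standard exponential variable, and define
$$
H_i(t)=E\,F'(t-B_i\xi)/F(t). \tag{8}
$$
The bound in (7) is integrable at $x=-B_i\xi$ because $B_i>-1$.

*Step 1: the bias formula.* We show that
$$
E\sum_j\bar w_j\alpha_{ji}=\eta_{Ni}\,\mu_i,\qquad\eta_{Ni}=\Lambda_i\,EH_i(T_N), \tag{9}
$$
where $\alpha_{ji}$ is coordinate $i$ of particle $j$. For $N=1$, the first equality holds with $\eta_{1i}=0$.

Let $\varphi(x)=E\{e^x/(e^x+\sum_{j\ge2}w_j)\}$ and $g(x)=E\varphi(x-B_i\xi)$. Both are bounded with bounded derivatives. Integration by parts in $\xi$ gives $g+B_ig'=\varphi$.

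Since $\partial\log w_1/\partial\alpha_{1i}=\Lambda_i\mu_i-B_i\alpha_{1i}$, Gaussian integration by parts gives
$$
E\{\alpha_{1i}\,g(\log w_1)\}=E\{(\Lambda_i\mu_i-B_i\alpha_{1i})\,g'(\log w_1)\}.
$$
Combining these two identities,
$$
E\sum_j\bar w_j\alpha_{ji}=NE\{\alpha_{1i}\,\varphi(\log w_1)\}=N\Lambda_i\mu_i\,Eg'(\log w_1).
$$
The density of $T_N$ is $N(N-1)FF'(1-F)^{N-2}$. Hence, for every real $x$,
$$
\begin{aligned}
NE\varphi(\log w_1+x)&=N\Pr\Big(Y_1-x<\min_{j\ge2}Y_j\Big)\\
&=N(N-1)\int F(t+x)F'(t)\{1-F(t)\}^{N-2}dt=E\frac{F(T_N+x)}{F(T_N)}.
\end{aligned}
$$
Differentiate in $x$, which (7) permits, and average over $x=-B_i\xi$. This proves (9).

*Step 2: monotonicity.* By Lemma 1(ii), $\log F$ is concave. If $B_i=0$, then $H_i=(\log F)'$ is nonincreasing. Otherwise, integration by parts in (8) gives
$$
H_i(t)=\frac1{B_i}\,E\Big\{1-\frac{F(t-B_i\xi)}{F(t)}\Big\}.
$$
The ratio $F(t-x)/F(t)$ is nondecreasing in $t$ for $x>0$ and nonincreasing for $x<0$. So $H_i$ is again nonincreasing. Similar arguments are classical for spacings of order statistics (Barlow and Proschan, 1966).

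By dominated convergence, $H_i(-\infty)=Ee^{-B_i\xi}=1/\Lambda_i$ and $H_i(\infty)=0$. We have $T_{N+1}\le T_N$ and $T_N\to-\infty$ almost surely. For every $t>0$, the event $\{T_{N+1}<-t,\ T_N>t\}$ has positive probability. Therefore
$$
0=\eta_{1i}<\eta_{2i}<\eta_{3i}<\cdots,\qquad\eta_{Ni}\to1. \tag{10}
$$

*Step 3: conclusion.* Differentiating $b_N$ and using (9),
$$
\theta'\nabla b_N(\theta)=-\sum_i\Lambda_i\mu_i^2(1-\eta_{Ni}).
$$
By (10), this is nondecreasing in $N$, which proves (i).

For $k=1$, let $C_N(\theta)=\kappa^{-1}\sum_i\Lambda_ia_i^2\{1-\eta_{Ni}(\theta)\}\in(0,1]$, so that $b_N'(\theta)=-\kappa\theta C_N(\theta)$. At $q_\lambda=\mathcal N(0,v)$,
$$
2v\frac{d\,\mathrm{KL}}{dv}=\Delta_N(v):=v-1+\kappa v\,E\{Z^2C_N(\sqrt vZ)\}. \tag{11}
$$
The objective is strictly convex in $\sqrt v$, so $\Delta_N(v)$ has the sign of $v-v_N$. By (10), $\Delta_N(v)$ decreases strictly to $v-1$ as $N$ increases. This proves (ii). ∎

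**Proof of Theorem 4.** (i) Put $s=\sqrt\kappa|\theta|$. The weights have the form $w_j=\exp(sZ_j-s^2/2)$ with independent standard normal $Z_j$. In Step 1 above, $g=\varphi$, so $\eta_{Ni}=NE\{\bar w_1(1-\bar w_1)\}$. Thus $C_N(\theta)=c_N(s):=E\sum_j\bar w_j^2$.

Equation (11) becomes
$$
\Delta_N(v)=v-1+xI(x),\qquad x=\kappa v,\qquad I(x)=E\{Z^2c_N(\sqrt x|Z|)\}.
$$
The function $I$ does not involve $\kappa$. By (9),
$$
s\{1-c_N(s)\}=E\sum_j\bar w_jZ_j\le E\max_jZ_j\le\sqrt{2L}. \tag{12}
$$
Hence $xI(x)\ge x-2\sqrt{Lx/\pi}$. At $v=v_N$, the ratio $R=v_N/v_1=v_N+x$ therefore satisfies $R\le1+2\sqrt{LR/\pi}$. This gives (5).

For (6), fix $\epsilon\in(0,1)$ and put $x^*=L/\log L$.

*Upper bound.* Choose $\delta>0$ with $(1+\delta)^2<1+\epsilon$. By (12), $c_N(s)\ge\delta/(1+\delta)$ when $s\ge(1+\delta)\sqrt{2L}$. At $x=(1+\epsilon)x^*$, the normal tail estimate then gives
$$
xI(x)\ge L^{1-(1+\delta)^2/(1+\epsilon)+o(1)}\to\infty.
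$$
So $v_N\le\min\{1,(1+\epsilon)x^*/\kappa\}$ for all large $N$, whatever the value of $\kappa$.

*Lower bound.* Choose $\delta\in(0,1)$ with $(1+2\delta)(1-\epsilon)<1$. Put
$$
M=N^{-\delta}Ew_1^{1+\delta}=\exp\{-\delta L+\delta(1+\delta)s^2/2\}.
$$
For independent centred variables and $1\le p\le2$, von Bahr and Esseen (1965) show that $E|\sum X_j|^p\le2\sum E|X_j|^p$. With $p=1+\delta$ and Markov's inequality, this gives $\Pr(\sum_jw_j<N/2)\le16M$.

On the complementary event, $\sum_j\bar w_j^2\le(2/N)^{1+\delta}\sum_jw_j^{1+\delta}$, and the right side has mean at most $4M$. Therefore
$$
c_N(s)\le20M\le20N^{-\delta^2/(1+2\delta)}\qquad\text{when }s^2\le2L/(1+2\delta).
$$
Uniformly over $x\le(1-\epsilon)x^*$, it follows that
$$
xI(x)\le20LN^{-\delta^2/(1+2\delta)}+L\,E\Big\{Z^2;\ Z^2>\frac{2\log L}{(1+2\delta)(1-\epsilon)}\Big\}\to0.
$$
So $\Delta_N(v)<0$ at $v=(1-\epsilon)\min\{1,x^*/\kappa\}$ for all large $N$, whatever the value of $\kappa$. This proves (6).

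(ii) The case $N=1$ is exact, so assume $N\ge2$. Let
$$
\chi_n(\beta)=\frac1{2n}\sum_i\{\beta\log\Lambda_i-\log(1+\beta B_i)\}.
$$
This function vanishes at $0$ and $1$. Its second derivative is the average of $\frac12(1+\beta B_i)^{-2}$ with weights $B_i^2/n$.

It suffices to work along a subsequence. We may therefore assume that $\beta_N\to\beta^*$ and that $\chi_n\to\chi$ in $C^2[0,1]$, with $\chi''>0$. Then $D(\beta)/n$ converges uniformly to the strictly increasing function $D^*(\beta)=\beta\chi'(\beta)-\chi(\beta)$.

Take any bounded sequence of values of $\theta$. A Gaussian integral gives, for $0<\beta<1$,
$$
\log Ee^{-\beta Y_1}=\log\Gamma(1-\beta)+n\chi_n(\beta)-\frac12\sum_i\frac{\beta(1-\beta)\Lambda_i\mu_i^2}{1+\beta B_i}=n\chi(\beta)+o(n).
$$
We use the following result of Plachky and Steinebach (1975). If $n^{-1}\log Ee^{\beta X_n}\to\chi(\beta)$ on $(0,1)$, with $\chi'$ continuous and strictly increasing, then $n^{-1}\log\Pr\{X_n>n\chi'(\beta)\}\to-D^*(\beta)$. With $t_\beta=-n\chi'(\beta)$, this gives
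$$
n^{-1}\log F(t_\beta)\to-D^*(\beta).
$$
The functions $x\mapsto n^{-1}\log F(nx)$ are concave, and their limit has derivative $\beta$ at $x=-\chi'(\beta)$. Their derivatives therefore converge, so $(\log F)'(t_\beta)\to\beta$.

Since $F(T_N)$ has the $\mathrm{Beta}(2,N-1)$ distribution, $\log F(T_N)=-\log N+O_P(1)$. If $0<\beta<\beta^*$, the definition of $\beta_N$ now shows that $T_N-t_\beta\to-\infty$ in probability. If $\beta^*<\beta<1$, it shows that $T_N-t_\beta\to+\infty$.

The function $(\log F)'$ is nonincreasing and takes values in $(0,1]$. Hence $(\log F)'(T_N+x)\to\beta^*$ in probability, uniformly for bounded $x$. It follows that $F'(T_N+x)/F(T_N)\to\beta^*e^{\beta^*x}$ in the same sense.

The $B_i$ lie in a compact subset of $(-1,\infty)$, so (7) provides a common integrable bound. By (8) and (9),
$$
\max_i\Big|1-\eta_{Ni}-\frac{1-\beta_N}{1+\beta_NB_i}\Big|\to0.
$$
Apply this at $\theta=\sqrt{v_N}Z$ for each value of $Z$. Dominated convergence in the equation $\Delta_N(v_N)=0$ completes the proof. ∎

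**Proof of Proposition 1.** We verify the conditions of Lemma 2.

(i) The particles are $\alpha_1=|Z_1|$ and $\alpha_2=-|Z_2|$. The required bound holds with
$$
r(\theta)=E\min_j(\theta-\alpha_j)^2=\theta^2+1-\tfrac12E\{(\alpha_1-\alpha_2)\,|\alpha_1+\alpha_2-2\theta|\}.
$$
Writing $\phi$ for the standard normal density,
$$
r''(0)=2-4\int_0^\infty2a\{2\phi(a)\}^2da=2-8/\pi<0.
$$

(ii) The first stage of the filter contributes a term that is free of $\omega$ and is $O(1+\theta^2)$. The required bound therefore holds with $r(\theta)=E\min_j(x_2^j-y_2)^2$, where $x_2^j$ are the second-stage particles. This function is continuous and bounded.

As $\theta\to\pm\infty$, resampling selects only the largest or the smallest first-stage particle. Let $X$ be the maximum of $N$ independent standard normal variables, independent of $Z_1,\dots,Z_N$. Then
$$
r(\pm\infty)=E\min_j(\pm X+Z_j-y_2)^2.
$$
The difference between these two limits is $-4y_2EX+O(1)$ as $y_2\to\infty$, and $EX>0$. For large $y_2$, the function $r$ is thus bounded and not constant on $\mathbb R$, so it is not convex. ∎
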